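# Scheduling Short Tasks in Split Learning: A Square-Root Hardness Barrier and Nearly Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning, every client sends two tasks per batch to a helper and computes on its own before, between, and after them. Ganian, Mc Inerney, and Tsigkari [INFOCOM 2026] gave a 5-approximation for minimizing the resulting makespan. Their constant-factor lower bound comes from unrelated machine scheduling, where an additive error of one job is achievable. We show that no such guarantee is possible in split learning. Unless P = NP, there is a constant $c>0$ such that no polynomial-time algorithm guarantees makespan $\mathrm{OPT}+c\sqrt{\mathrm{OPT}}$. This holds with unit-length helper tasks and no memory limits, both for a single helper and for many helpers whose clients all have the same delay between their two tasks. We complement this with a polynomial-time algorithm that respects memory cardinality constraints and has additive error $O(p\sqrt{\rho\min\{\kappa,\log\rho\}})$. Here $p$ is the longest helper task, $\rho=\max\{2,\mathrm{OPT}/p\}$, and $\kappa$ is the largest number of client profiles at a helper. For unit tasks, the best achievable error is therefore $\Theta(\sqrt{\mathrm{OPT}})$ when $\kappa$ is bounded, and is determined up to a factor $\sqrt{\log\mathrm{OPT}}$ otherwise. If one of the three client-side tasks is absent, error $O(p\log\rho)$ is achievable in pseudo-polynomial time.

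## I. Introduction

Split Learning (SL) lets a weak device, called a *client*, train a neural network by delegating its middle layers to a *helper*. One batch passes through five tasks, T1 to T5. The helper runs the forward pass T2 and the backward pass T4 of the middle layers, and the client runs T1, T3, and T5. Since a helper serves many clients, one must choose both an assignment of clients to helpers and a schedule at each helper.

Ganian, Mc Inerney, and Tsigkari [1] studied the complexity of this problem, which they call SL-Makespan. They gave a 5-approximation algorithm and ruled out factors below $3/2$, unless P = NP, by embedding $R\,\|\,C_{\max}$. They suggested that the features specific to SL might make it harder to approximate than $R\,\|\,C_{\max}$.

We examine this when each helper task is short compared with the whole batch, as happens when helpers are fast and serve many clients. In this regime $R\,\|\,C_{\max}$ is essentially solved, since the algorithm of Lenstra, Shmoys, and Tardos [2] exceeds the optimum by at most one job. One might hope that the factor 5 of [1] can likewise be improved to an additive error of a few tasks. We show that it cannot, and we determine the right error, up to a constant factor for boundedly many client profiles and up to the square root of a logarithm in general.

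### A. Our Contributions

Our **first main contribution** is a square-root lower bound. It uses only helper tasks of length 1 and no memory limits, and it holds in the model of [1], which allows preemption. For an absolute constant $c>0$, we prove the following.

- For every fixed $T\ge12$, it is NP-hard to distinguish $\mathrm{OPT}=T$ from $\mathrm{OPT}>T+c\sqrt T$, even if all T3s have the same length (Theorem 1).
- With a single helper and $J$ clients, it is NP-hard to distinguish $\mathrm{OPT}=2J$ from $\mathrm{OPT}>2J+c\sqrt{2J}$ (Theorem 2).

The second statement turns the exact NP-hardness for one helper and unit tasks, recorded in [1, Thm. 2], into a polynomial additive gap. Unlike that result, it uses non-zero T1s and T5s.

Our **second main contribution** shows that the square root is the right answer. Let $p$ be the length of the longest helper task and let $\rho=\max\{2,\mathrm{OPT}/p\}$. Let $\kappa$ be the largest number of distinct triples of T2, T3, and T4 lengths among the clients adjacent to one helper. For every feasible instance of SL-Makespan, we compute in polynomial time a non-preemptive schedule of makespan
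$$\mathrm{OPT}+O\Big(p\sqrt{\rho\cdot\min\{\kappa,\log\rho\}}\Big)$$
(Theorem 3). Thus, for bounded $\kappa$ and unless P = NP, the best approximation factor is $1+\Theta(1/\sqrt\rho)$, whereas $R\,\|\,C_{\max}$ admits $1+1/\rho$.

We also locate the source of the barrier. If all T1s, all T3s, or all T5s have length zero, then error $O(p\log\rho)$ is achievable in time polynomial in the input size and $\rho$ (Theorem 4). Our hard instances contain only polynomially bounded numbers, so they need all three client-side tasks unless P = NP. Finally, Theorem 3 extends to heterogeneous memory demands if each helper may hold two clients beyond its capacity (Theorem 5).

### B. Related Work

The scheduling model is due to Tirana et al. [3], who proposed heuristics, and the closest work to ours is [1]. The algorithm of [1] can have error $\Omega(\mathrm{OPT})$ even for unit tasks. Take one helper and $n+1$ clients with no T1 or T3, of which one has a T5 of length $2n$ and the others have no T5. That algorithm runs all T2s first and obtains $3n+2$, while $\mathrm{OPT}=2n+2$.

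Azar, Panigrahi, and Vardi [4] recently ruled out factors below 2 for $R\,\|\,C_{\max}$ under the Almost-Exponential Time Hypothesis. This carries over to SL-Makespan through the embedding in [1]. By [2], however, no lower bound obtained through that embedding can give an additive gap larger than $p$. The exact hardness for unit tasks with delays is due to Yu, Hoogeveen, and Lenstra [5]. For single-task jobs with release dates on unrelated machines, Bansal and Kulkarni [6] approximate the maximum flow time within an additive $O(p\log J)$. Our lower bounds exclude such a guarantee for SL.

We borrow several ideas. The assignment gadget in Theorem 1 adapts the reduction from 3-dimensional matching in [2]. Our rounding follows Beck and Fiala [7], with repeated regrouping into blocks as in Bohus [8] and in [6]. Our relaxation is justified by $\alpha$-points [9], and the busy-period estimate is the standard one from network calculus [10]. Bertsimas and Gamarnik [11] obtained a square-root *upper* bound for job shops with a fixed set of job types by rounding a fluid schedule.

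## II. Problem Formulations

We use the notation of [1]. There are $J$ clients and $I$ helpers, joined by the edges of a bipartite graph $G$. If client $j$ uses helper $i$, its five tasks have the non-negative integer lengths $r_j,\ p_{ij},\ \ell_j,\ p'_{ij},\ r'_j$, in this order.

Time is divided into unit slots, and *slot $t$* is the interval $[t,t+1]$. A helper works on at most one task per slot and may preempt between slots. The T2 of client $j$ cannot start before time $r_j$. Its T4 runs on the same helper and starts at least $\ell_j$ after the T2 ends. The client completes at time $c_j$, which is $r'_j$ after the T4 ends.

> **SL-Makespan**
>
> **Input:** The graph $G$, the task lengths, and an integer capacity $M_i$ for every helper $i$.
>
> **Objective:** Assign every client to an adjacent helper, with at most $M_i$ clients at helper $i$, and schedule the T2s and T4s so as to minimize $\max_j c_j$.

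In **GenSL-Makespan**, client $j$ also has a memory demand $d_j$, and $M_i$ bounds the total demand at helper $i$.

We write OPT for the optimal makespan, with preemption allowed. Let $p$ be the maximum of 1 and all $p_{ij},p'_{ij}$ over the edges of $G$, and let $\rho=\max\{2,\mathrm{OPT}/p\}$. The *profile* of client $j$ at helper $i$ is $(p_{ij},\ell_j,p'_{ij})$, and $\kappa$ is the largest number of distinct profiles among the neighbors of one helper. An instance has *unit tasks* if all $p_{ij}$ and $p'_{ij}$ equal 1. Logarithms are in base 2.

Our reductions start from the following problem. A *matching* is a set of pairwise disjoint triples.

> **Gap-3DM**
>
> **Input:** Disjoint sets $X,Y,Z$ of size $n$, and $m$ triples from $X\times Y\times Z$. Every element $e$ lies in $\deg(e)$ triples, where $1\le\deg(e)\le\Delta$.
>
> **Question:** Is there a matching of size $n$, or does every matching have size less than $(1-\gamma)n$? One of the two is promised to hold.

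Petrank [12] proved that Gap-3DM is NP-hard for some constants $\Delta$ and $\gamma\in(0,1)$. We fix these constants and set $c=\gamma/(34\Delta)$. Note that $n\le m\le\Delta n$.

## III. SL-Makespan: Additive Hardness

Ordinarily, a helper that is running late can catch up by using any idle slot in the optimal schedule. We build blocks of clients, called *frames*, that prevent this. Each frame contains slots that its own clients cannot fill, even when it is delayed. As a result, local mistakes add up.

Fix an integer $L$ and integers $h_0,\dots,h_{B-1}$ with $0\le h_b<L$. Define
$$W_b=L-h_b,\qquad \tau_0=0,\qquad \tau_{b+1}=\tau_b+2W_b+h_b,\qquad T=\tau_B .$$
Frame $b$ consists of the slots $\tau_b,\dots,\tau_{b+1}-1$. It comes with $W_b$ clients, called its *residents*. They have unit tasks, are adjacent to one given helper only, and satisfy
$$r_j=\tau_b,\qquad \ell_j=L-1,\qquad r'_j=T-\tau_{b+1}.$$
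All other clients are *guests*, and they also have unit tasks.

In the *standard schedule*, the residents run their T2s in the first $W_b$ slots of their frame, and each runs its T4 exactly $L$ slots after its T2. This has makespan $T$ and leaves the middle $h_b$ slots of the frame free. We call these slots *holes*. No schedule has makespan below $T$, since the last T2 of a resident of frame 0 runs in slot $W_0-1$ or later.

**Lemma 1.** *Consider a helper that serves the residents of all $B$ frames and any set of guests. Suppose that its clients complete by time $T+K$, where $K$ is an integer with $0\le K\le\min_b W_b$. Let the core of frame $b$ be the set of slots $\tau_b+K,\dots,\tau_{b+1}-1$. Then we can reserve $h_b$ slots in the core of each frame $b$ so that all but at most $K$ guest tasks on this helper run in reserved slots.*

*Proof.* The residents of frame $b$ run within the slots $\tau_b,\dots,\tau_{b+1}+K-1$. Hence no resident runs in the core of another frame.

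At most $W_b-K$ residents of frame $b$ run their T2 in the slots $\tau_b+K,\dots,\tau_b+W_b-1$. Consider one of the others, of which there are at least $K$. Either its T2 runs before the core, or its T2 runs in slot $\tau_b+W_b$ or later. In the second case its T4 runs in slot $\tau_b+W_b+L=\tau_{b+1}$ or later. In both cases it has a task outside the core.

The core therefore contains at most $2W_b-K$ resident tasks. It has $2W_b+h_b-K$ slots, so we can reserve $h_b$ slots that no resident uses.

The resident tasks and the reserved slots together occupy $\sum_b(2W_b+h_b)=T$ distinct slots among the first $T+K$. Only $K$ slots remain for the other guest tasks. ∎

We call a guest *good* if both of its tasks run in reserved slots, and *bad* otherwise. Our first reduction places many copies of one Gap-3DM instance in successive frames, so that some helper collects many bad guests.

**Theorem 1.** *For every fixed integer $T\ge12$, it is NP-hard to distinguish instances of SL-Makespan with $\mathrm{OPT}=T$ from those with $\mathrm{OPT}>T+c\sqrt T$. This holds even with unit tasks, the same $\ell_j$ for all clients (so $\kappa=1$), $M_i=J$ for all helpers, and at most $\Delta$ helpers adjacent to each client.*

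*Proof.* Let $k=\lfloor\sqrt{T/12}\rfloor$, so that $k\ge1$ and $k\ge\sqrt T/7$. Take $L=k+1$ and $B=4k$, and let every $h_b$ be 1. These frames end at $T_0=4k(2k+1)\le T$. We construct an instance with target $T_0$. Adding $T-T_0$ to every $r'_j$ then shifts the optimum by exactly that amount.

Given a Gap-3DM instance, create one helper per triple, each with its own residents for all frames. A guest *of type $b$* has
$$r_j=\tau_b,\qquad \ell_j=L-1,\qquad r'_j=T_0-\tau_{b+2}.$$
For each *layer* $a\in\{0,\dots,k-1\}$, create

- one guest of type $4a$ for every $y\in Y$,
- $\deg(x)-1$ guests of type $4a+1$ for every $x\in X$, and
- one guest of type $4a+2$ for every $z\in Z$.

A guest is adjacent to the helpers whose triples contain its element. The construction takes polynomial time.

First, suppose that there is a matching of size $n$. In every layer, send the guests of $Y$ and $Z$ to the matched triples containing their elements. Send the guests of each $x\in X$ to the $\deg(x)-1$ unmatched triples containing $x$, one to each. Use the standard schedule, and let a guest of type $b$ run in the holes of frames $b$ and $b+1$. These holes are $2k+1\ge L$ slots apart, and no hole is used twice. Hence $\mathrm{OPT}=T_0$.

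For the reverse direction, suppose that there is a schedule of makespan at most $T_0+K$, where $K=\lfloor\gamma k/(2\Delta)\rfloor\le k$. Apply Lemma 1 to every helper. There are at most $mK$ bad guests in total, so some layer contains $\beta\le mK/k\le\gamma n/2$ of them. We consider only this layer, and write $\beta=\beta_X+\beta_Y+\beta_Z$ according to the elements of the bad guests.

A guest of type $b$ runs within the slots $\tau_b,\dots,\tau_{b+2}+K-1$, which meet only the cores of frames $b$ and $b+1$. If the guest is good, it occupies the single reserved slot of each of these cores. Thus a helper has at most one good guest of each type. Moreover, a helper with a good $X$-guest has no good $Y$-guest or $Z$-guest.

Let $N$ be the set of triples whose helper has no good $X$-guest. There are $m-n$ guests of $X$, so $|N|=n+\beta_X$. Each $x\in X$ has only $\deg(x)-1$ guests, and so it occurs in some triple of $N$. We can therefore delete $\beta_X$ triples from $N$ so that the remaining ones have distinct $X$-elements.

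The good $Y$-guests occupy $n-\beta_Y$ triples of $N$, and the good $Z$-guests occupy $n-\beta_Z$. At least
$$(n-\beta_Y)+(n-\beta_Z)-(n+\beta_X)=n-\beta$$
triples have both kinds of guest. These triples have distinct $Y$-elements and distinct $Z$-elements. After the deletion, they form a matching of size at least $n-2\beta\ge(1-\gamma)n$.

Consequently, every no-instance has $\mathrm{OPT}\ge T_0+K+1$. Since $K+1>\gamma k/(2\Delta)\ge c\sqrt T$, the theorem follows. ∎

The hardness in Theorem 1 comes from choosing the assignment. We next show that the same gap arises from scheduling alone. The lengths of the T3s now take over the role of the graph.

**Theorem 2.** *Even with one helper, unit tasks, $M_1=J$, and all numbers in $O(J)$, it is NP-hard to distinguish instances of SL-Makespan with $\mathrm{OPT}=2J$ from those with $\mathrm{OPT}>2J+c\sqrt{2J}$.*

*Proof.* Given a Gap-3DM instance, create a row of *sites* numbered $0,\dots,3m+9n-1$, each with a capacity.

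- Every triple $t$ receives three consecutive sites $u_t,u_t+1,u_t+2$, each of capacity 1. These are the first $3m$ sites.
- Every element $e$ receives three consecutive sites $v_e,v_e+1,v_e+2$. Their capacities are $(\deg(e)-1,\,0,\,1)$ if $e\in X$, and $(1,\,\deg(e)-1,\,0)$ if $e\in Y\cup Z$.

The capacities sum to $6m$. Take $L=6m$ and $B=6m+18n$. Site $\sigma$ corresponds to frame $2\sigma$, and $h_{2\sigma}$ is its capacity. The odd frames have no holes.

Since $\tau_b=2Lb-\sum_{b'<b}h_{b'}$ and $\sum_b h_b=L$, we have two facts:

1. The slots of frame $2\sigma$ lie in $[4L\sigma-L,\ 4L\sigma+2L)$.
2. Its holes lie in $[4L\sigma,\ 4L\sigma+L)$.

A guest with *parameters* $(u,d,v)$, where $d\ge1$, has
$$r_j=\tau_{2u},\qquad \ell_j=4Ld-L-1,\qquad r'_j=T-\tau_{2v+1}.$$
Its T4 must run at least $4Ld-L$ slots after its T2. For every triple $t=(x,y,z)$, create the three guests below. The last two columns list the sites of their T2 and T4 in the schedule that we use for yes-instances.

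| Guest | Parameters $(u,d,v)$ | Sites if $t$ is matched | Sites if $t$ is unmatched |
|---|---|---|---|
| $x$-guest | $(u_t,\ v_x-u_t,\ v_x+2)$ | $u_t+2,\ v_x+2$ | $u_t,\ v_x$ |
| $y$-guest | $(u_t,\ v_y-u_t,\ v_y+1)$ | $u_t,\ v_y$ | $u_t+1,\ v_y+1$ |
| $z$-guest | $(u_t+1,\ v_z-u_t-1,\ v_z+1)$ | $u_t+1,\ v_z$ | $u_t+2,\ v_z+1$ |

There are exactly as many guest tasks as holes, so $T=2J$. Also $T\le2LB\le288m^2$, which gives $\sqrt T\le17\Delta n$. All numbers are in $O(J)$.

First, suppose that there is a matching of size $n$. Use the standard schedule and place the guest tasks in holes according to the table. Every site receives exactly its capacity. Each guest uses two sites $\sigma$ and $\sigma+d$ with $u\le\sigma$ and $\sigma+d\le v$. By fact 2, its tasks are more than $4Ld-L$ slots apart. The schedule is valid and $\mathrm{OPT}=T$.

For the reverse direction, suppose that there is a schedule of makespan at most $T+K$, where $K=\lfloor\gamma n/2\rfloor$. Since $K\le m\le\min_bW_b$, Lemma 1 applies. If a good guest runs its T2 at site $\sigma$ and its T4 at site $\sigma'$, then
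$$\sigma\ge u,\qquad \sigma'\ge\sigma+d,\qquad \sigma'\le v. \tag{1}$$
The first inequality follows from $r_j$. The third holds because the T4 runs before slot $\tau_{2v+1}+K$, and hence before the core of frame $2v+1$. If the second failed, then by fact 1 the T4 would run fewer than $4L(d-1)+3L=4Ld-L$ slots after the T2.

Call a triple *intact* if its three guests are good. At most $K$ triples are not intact. For an intact triple $t$, (1) confines the T2s of its $x$-, $y$-, and $z$-guest to the sites
$$\{u_t,u_t+1,u_t+2\},\qquad\{u_t,u_t+1\},\qquad\{u_t+1,u_t+2\},$$
respectively. The three sites used are distinct, since each has capacity 1.

Let $N$ be the set of intact triples $t$ whose $x$-guest does not run its T2 at site $u_t$. By (1), such a guest runs its T4 at site $v_x+1$ or $v_x+2$. These sites have total capacity 1. The triples of $N$ therefore have distinct $X$-elements, and $|N|\le n$.

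Consider an element $y\in Y$ all of whose triples are intact. By (1), its $\deg(y)$ guests run their T4s at sites $v_y$ and $v_y+1$. The latter has capacity $\deg(y)-1$, so the $y$-guest of some triple $t$ uses site $v_y$. By (1), this guest runs its T2 at site $u_t$, and so $t\in N$.

Likewise, consider $z\in Z$ all of whose triples are intact. The $z$-guest of some triple $t$ runs its T4 at site $v_z$, and hence its T2 at site $u_t+1$. The $y$-guest of $t$ must then use site $u_t$, so again $t\in N$.

Choosing one such triple for each of these elements gives two subsets of $N$, each of size at least $n-K$. The first has distinct $Y$-elements and the second has distinct $Z$-elements. Their intersection is a matching of size at least $n-2K\ge(1-\gamma)n$.

Consequently, every no-instance has $\mathrm{OPT}\ge T+K+1>T+\gamma n/2\ge T+c\sqrt T$. ∎

## IV. SL-Makespan: Additive Approximability

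We now show that these lower bounds are close to the truth. The algorithm solves a time-indexed linear program and rounds it with a small error in each window of time. It then slows the schedule down slightly, so that the errors of different windows do not accumulate. Balancing the window length against the slowdown produces the square root.

Throughout this section, we divide all lengths by $p$. Every helper task then has length at most 1, and $\rho=\max\{2,\mathrm{OPT}\}$. At the end, we undo the scaling and start each task as early as the computed order on its helper permits. This gives integer starting times without increasing the makespan.

### A. The Relaxation and Its Rounding

Let $T\ge1$ be an integer, and call the integers $0,\dots,T$ *cells*. A *mode* is a tuple $\mu=(i,j,s,s')$, where client $j$ is adjacent to helper $i$ and the cells $s,s'$ satisfy
$$s\ge\lfloor r_j\rfloor,\qquad s'\ge s+\lfloor\ell_j\rfloor,\qquad s'\le T-\lfloor r'_j\rfloor. \tag{2}$$
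The mode has two *items*: a T2 in cell $s$ and a T4 in cell $s'$. The program $\mathrm{LP}(T)$ has a variable $x_\mu\ge0$ for each mode, and the constraints
$$\sum_{\mu\text{ of client }j}x_\mu=1\ \ \text{for all }j,\qquad\sum_{\mu\text{ at helper }i}x_\mu\le M_i\ \ \text{for all }i, \tag{3}$$
$$\sum_{\mu=(i,j,t,s')}p_{ij}\,x_\mu+\sum_{\mu=(i,j,s,t)}p'_{ij}\,x_\mu\le1\quad\text{for all helpers }i\text{ and cells }t. \tag{4}$$

**Lemma 2.** *If $T\ge\mathrm{OPT}$, then $\mathrm{LP}(T)$ is feasible.*

*Proof.* Take an optimal schedule and draw $\alpha$ uniformly from $(0,1]$. The $\alpha$-point of a task is the first time at which an $\alpha$ fraction of it is done. For a task of length zero, it is the time at which the task is executed.

For a client $j$ at helper $i$, let $t$ and $t'$ be the $\alpha$-points of its T2 and T4. Then $t\ge r_j$, $t'\ge t+\ell_j$, and $t'\le T-r'_j$. Hence $(i,j,\lfloor t\rfloor,\lfloor t'\rfloor)$ is a mode. Let $x_\mu$ be the probability of obtaining mode $\mu$. Then (3) holds, and the left side of (4) is the amount of work that helper $i$ does in $[t,t+1]$. ∎

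For the next lemma, give each item a weight in $[0,1]$. The *load* of a set of items under $x$ is the sum, over these items, of the weight times the variable of the item's mode. A *list* is an ordered set of items that belong to one helper, and a *run* is a set of consecutive items of a list.

**Lemma 3.** *Given $x\ge0$ satisfying (3) and a family of disjoint lists, we can compute in polynomial time a 0/1 vector that satisfies (3) and has the following properties.*

*(a) The load of each list increases by at most $16$.*

*(b) If a list has load at most $w$ under $x$, where $w\ge2$, then the load of each of its runs increases by at most $34(2+\log w)$.*

*Proof.* We modify $x$ in steps. A variable is fixed permanently once it equals 0 or 1. Until then, the variable and its two items are *live*. A list is *open* while it has more than 16 live items.

To *block* an open list, let $\lambda$ be the current load of its live items. Scan these items in order, and end a block as soon as its load reaches 16. This gives at most $\lambda/16+1$ blocks, each of load at most 17. We block every open list at the start. We block it again whenever its last value of $\lambda$ is at least 16 and the load of its live items has fallen to $\lambda/2$ or less.

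An open list with $N$ live items always has fewer than $3N/16$ blocks. Indeed, $N>16$, and either there is just one block or $\lambda/2<N$.

In each step, we move to a vertex of the polytope in the live variables defined by the bounds $0\le x_\mu\le1$, the constraints (3), and equations that preserve the load of every block of every open list. We claim that some live variable becomes integral.

Suppose not, and let $n_i$ be the number of live variables at helper $i$. Then $\sum_in_i$ linearly independent constraints other than the bounds are tight. We count them as follows.

- A client with a live variable has at least two. The clients thus contribute at most $\frac12\sum_in_i$ constraints.
- A helper with no open list contributes at most $n_i/2$, because its capacity constraint cannot be tight with exactly one live variable.
- A helper with an open list has $n_i>8$. It has $2n_i$ live items, so it contributes fewer than $1+3n_i/8<n_i/2$ constraints.

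The count is too small unless no list is open. In that case only (3) remains, which describes a bipartite assignment polytope with integral vertices. This contradiction proves the claim, so the process ends after polynomially many steps.

The total load of a list is unchanged while the list is open. Afterwards, at most 16 of its items can change. This proves (a).

For (b), consider a period during which the list is open and is not blocked again. A run splits at most two blocks, and the load of any part of a block stays in $[0,17]$. The load of the run thus increases by at most 34 in this period. Since $\lambda$ halves between blockings, there are at most $1+\log w$ periods. Adding 16 for the time after the list closes proves (b). ∎

### B. From the Relaxation to a Schedule

A *$(w,\Gamma)$-plan*, where $\Gamma\ge1$, consists of a feasible assignment and cells $s_j,s'_j$ for the T2 and T4 of each client, such that:

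- **(P1)** $s_j\ge\lfloor r_j\rfloor-3w$, $\ s'_j\ge s_j+\lfloor\ell_j\rfloor$, and $s'_j\le T-\lfloor r'_j\rfloor+3w$.
- **(P2)** For each helper and all $a\le b$, its tasks in cells $a,\dots,b$ have total length at most $(1+\Gamma/w)(b-a)+5\Gamma$.

**Lemma 4.** *Given a solution $x$ of $\mathrm{LP}(T)$ and an integer $w\ge2$, we can compute in polynomial time a $(w,\Gamma)$-plan with (i) $\Gamma=34(2+\log w)$, and one with (ii) $\Gamma=68\kappa$.*

*Proof.* Discard all modes with $x_\mu=0$. Let *window* $k$ consist of the cells $kw,\dots,kw+w-1$.

(i) For each helper and window, list the items in the window in order of their cells, and use their lengths as weights. By (4), each list has load at most $w$. Apply Lemma 3 and use the selected modes. Then (P1) follows from (2). The cells $a,\dots,b$ meet at most $(b-a)/w+2$ windows, and their items form a run in each list. Their total length after rounding is therefore at most $(b-a+1)+\Gamma((b-a)/w+2)$, which gives (P2).

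(ii) Call a mode *loose* if $s'\ge s+\lfloor\ell_j\rfloor+2w$, and *tight* otherwise. Give every item weight 1. For each helper, profile, and window $k$, form four lists from the modes with this helper and profile:

1. the T2s of loose modes with $s$ in window $k$;
2. the T4s of loose modes with $s'$ in window $k$;
3. the T2s of tight modes with $s$ in window $k$;
4. the T4s of the modes in list 3.

Write $l=\lfloor\ell_j\rfloor$, which is determined by the profile. The cells of lists 1 to 3 lie in $[kw,kw+w)$, and those of list 4 lie in $[kw+l,kw+l+3w)$.

Apply Lemma 3. We now move the selected items so that they follow the fractional distribution within each list. Consider a non-empty list of load $\lambda$ under $x$. For $0<\xi\le\lambda$, let $Q(\xi)$ be the first cell such that the items of the list in this cell and earlier ones have load at least $\xi$ under $x$. Number the selected items of the list $1,2,\dots$, using the same numbering of modes in lists 3 and 4. Move item $q$ to cell $Q(\min\{q,\lambda\})$.

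Every item moves by less than $3w$, which gives the first and last inequalities of (P1). The items of a loose mode each move by less than $w$, so they remain at least $l$ apart.

For tight modes, let $Q_3$ and $Q_4$ be the functions of lists 3 and 4, which have the same load. The modes in these lists with $s'\le Q_4(\xi)$ have total value at least $\xi$, and they all satisfy $s\le Q_4(\xi)-l$. Hence $Q_4(\xi)\ge Q_3(\xi)+l$. This completes (P1).

For (P2), suppose that a list has load $\lambda'$ in cells $a,\dots,b$ under $x$. The values $\xi$ with $a\le Q(\xi)\le b$ form an interval of length $\lambda'$, which contains at most $\lambda'+1$ integers. By Lemma 3(a), at most 16 selected items have $q>\lambda$. The list thus places at most $\lambda'+17$ items in these cells.

All items of a list have the same length, which is at most 1. Moreover, the cells $a,\dots,b$ meet at most $4\kappa((b-a)/w+4)$ lists of one helper. By (4), the total length placed in them is at most
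$$(b-a+1)+68\kappa\big((b-a)/w+4\big),$$
which gives (P2). ∎

**Lemma 5.** *A $(w,\Gamma)$-plan can be turned in polynomial time into a non-preemptive schedule of makespan at most $T+2\Gamma T/w+18w+33\Gamma$.*

*Proof.* Put $\varepsilon=\Gamma/w$, $\theta=1+2\varepsilon$, and $D=5\Gamma$. We *admit* the T2 of client $j$ at time $\theta s_j+3w+1$, and its T4 at time $\theta s'_j+3w+D+3$. Whenever a helper is free, it starts a waiting T2 with the earliest admission time. If no T2 is waiting, it starts a waiting T4, if there is one.

We first show that a T2 admitted at time $A$ finishes by $A+D+1$. Let $t_0\le A$ be the earliest time such that, throughout $[t_0,A)$, some admitted T2 on this helper is unfinished. Every T2 admitted before $t_0$ has finished by then.

From $t_0$ until our T2 finishes, the helper is busy. Apart from completing at most one T4 that was already running, it works only on T2s admitted in $[t_0,A]$. The cells of these T2s lie in an interval of width $(A-t_0)/\theta$. By (P2), their total length is at most $A-t_0+D$. This proves the bound.

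By (P1), the T2 of client $j$ is admitted after time $r_j$. Its T3 ends by
$$\theta s_j+3w+1+(D+1)+\lfloor\ell_j\rfloor+1\ \le\ \theta s'_j+3w+D+3,$$
which is the admission time of its T4. The schedule is therefore valid.

Now let $[u,v)$ be a maximal interval in which a helper is busy. All work in this interval belongs to tasks admitted in $[u,v]$. Their cells lie in an interval of width $(v-u+D+2)/\theta$. By (P2),
$$v-u\ \le\ \frac{1+\varepsilon}{\theta}(v-u+D+2)+D\ \le\ \frac{1+\varepsilon}{\theta}(v-u)+2D+2 .$$
Rearranging, and using $2D+2\le12\Gamma$, gives
$$v-u\le12\Gamma(1/\varepsilon+2)=12w+24\Gamma.$$
Every T4 finishes within this much time after its admission. Using $s'_j\le T$ and (P1), we obtain
$$c_j\le\theta s'_j+15w+29\Gamma+3+\lfloor r'_j\rfloor+1\le T+2\varepsilon T+18w+33\Gamma .\qquad∎$$

We can now state the algorithm.

> **Algorithm A** (all lengths divided by $p$)
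>
> 1. If $\max_j(r_j+\ell_j+r'_j)\ge J^2$, compute any feasible assignment by bipartite matching. Return a non-preemptive schedule in which no helper idles while one of its tasks is ready.
> 2. Otherwise, find the least $T\ge1$ for which $\mathrm{LP}(T)$ is feasible, and compute a solution.
> 3. Set $\eta=\min\{\kappa,\log(2T)\}$ and $w=\lceil2\sqrt{\eta T}\rceil$.
> 4. Compute the plan of Lemma 4(ii) if $\eta=\kappa$, and that of Lemma 4(i) otherwise.
> 5. Return the schedule of Lemma 5.

**Theorem 3.** *For every feasible instance of SL-Makespan, Algorithm A computes in polynomial time a feasible assignment and a non-preemptive schedule of makespan*
$$\mathrm{OPT}+O\Big(p\sqrt{\rho\cdot\min\{\kappa,\log\rho\}}\Big).$$

*Proof.* We work in scaled units. Let $\Lambda=\max_j(r_j+\ell_j+r'_j)$, so that $\Lambda\le\mathrm{OPT}$. In a schedule as in step 1, a client waits only while its helper works on other tasks. Such a schedule has makespan at most $\Lambda+2J$. If $\Lambda\ge J^2$, this is at most $\mathrm{OPT}+2\sqrt{\mathrm{OPT}}$.

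Otherwise, the same bound shows that $\mathrm{OPT}\le J^2+2J$. By Lemma 2, $T\le\mathrm{OPT}+1$. The linear programs thus have polynomial size, and the algorithm runs in polynomial time.

Since $1\le\eta\le\log(2T)\le T$, we have $2\le w\le2T$. In either case of step 4, it follows that $\Gamma\le102\eta$. Lemma 5 gives a makespan of at most
$$T+O(\eta T/w+w+\eta)=T+O(\sqrt{\eta T}).$$
As $T\le\mathrm{OPT}+1$ and $T\le2\rho$, the theorem follows. ∎

Theorems 1 and 3 match up to a constant factor when $\kappa$ is bounded. For one helper with unit tasks, Theorems 2 and 3 match up to a factor $O(\sqrt{\log\mathrm{OPT}})$.

### C. Instances with a Missing Client-Side Task

The frames of Section III use T1s, T3s, and T5s. The following theorem shows that this is necessary.

**Theorem 4.** *Consider a feasible instance of SL-Makespan in which $r_j=0$ for all $j$, or $\ell_j=0$ for all $j$, or $r'_j=0$ for all $j$. A feasible assignment and a non-preemptive schedule of makespan $\mathrm{OPT}+O(p\log\rho)$ can be computed in time polynomial in the input size and $\rho$.*

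*Proof.* Find the least $T\ge1$ for which $\mathrm{LP}(T)$ is feasible. Apply Lemma 3 with one list per helper, ordered by cells and weighted by lengths. The selected cells satisfy (2). On each helper, the tasks in cells $a,\dots,b$ have total length at most $b-a+D$, where $D=1+34(2+\log(T+1))=O(\log\rho)$.

Suppose that all $\ell_j$ are zero. Admit each task at the time equal to its cell plus 1. Process the tasks in order of their cells, with T2s first in case of ties. This respects all precedence constraints. If a task is admitted at time $A$ in a busy interval that began at time $u$, it finishes by $u+(A-u)+D=A+D$. By (2), every client completes by $T+D+2$.

Suppose instead that all $r'_j$ are zero. Admit the T2 of client $j$ at time $s_j+1$ and its T4 at time $s'_j+D+3$, and use the priority rule of Lemma 5. The first part of that proof, with $\theta=1$ and without the offset $3w$, shows that the schedule is valid. No task is admitted after time $T+D+3$. If the last busy interval of a helper begins at time $u$, then its tasks have cells in $[u-D-3,T]$. That interval therefore ends by $T+2D+3$.

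Finally, suppose that all $r_j$ are zero. Reversing time exchanges $r_j$ with $r'_j$ and $p_{ij}$ with $p'_{ij}$, and it preserves the optimum. This reduces the claim to the previous case. ∎

## V. GenSL-Makespan: Approximation with Extra Memory

With heterogeneous memory demands, even finding a feasible assignment is NP-hard [1, Thm. 5]. A small amount of extra memory removes this obstacle.

**Theorem 5.** *For every feasible instance of GenSL-Makespan, we can compute in polynomial time an assignment and a non-preemptive schedule with the makespan guarantee of Theorem 3, such that each helper meets its memory capacity after the removal of at most two of its clients.*

*Proof.* Replace the helper constraint in (3) by $\sum_{\mu\text{ at }i}d_{j(\mu)}x_\mu\le M_i$, where $j(\mu)$ is the client of mode $\mu$. Lemma 2 still holds.

In the proof of Lemma 3, delete this constraint as soon as helper $i$ has at most two live variables. At that moment the clients already fixed to $i$ fit in its memory, and at most two more are added later.

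A helper with one or two live variables now contributes no constraint. A helper with $n_i\ge3$ and no open list contributes at most $1<n_i/2$. The count for helpers with open lists is unchanged. Hence every step still fixes a variable, and the load bounds are unaffected.

For step 1 of Algorithm A, apply this rounding to the fractional assignment program with one variable per edge and no lists. The rest of the proof of Theorem 3 applies unchanged. ∎

## VI. Conclusion and Future Work

We showed that the client-side tasks of SL make short helper tasks much harder to schedule than short jobs on unrelated machines. Unless P = NP, an additive error of order $\sqrt{\mathrm{OPT}}$ is unavoidable, already with unit tasks and no memory limits. Our algorithm attains this order for unit tasks when each helper sees a bounded number of client profiles.

Two questions remain. For unboundedly many profiles, our bounds differ by a factor $\sqrt{\log\rho}$, and we do not know which is tight, even for one helper with unit tasks. In addition, we have not optimized the constants in Algorithm A, and they are large. It would be useful to know whether its combination of rounding and slowdown can be made effective at realistic instance sizes.
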